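# ONE INDUCTION: A DIRECT PROOF OF THE GREENCERT TRAJECTORY ENCLOSURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a direct proof of the trajectory enclosure theorem behind GreenCert, with its hypotheses and constants unchanged. Given derivative, gain and response bounds that pass a scalar test, the theorem confines an exact optimizer trajectory near a corrected reference path. Our proof is one induction on time, with one use of the mean value inequality. It needs no auxiliary map, invariant ball, fixed-point iteration, uniqueness argument or fourth-power norm inequality. The induction is the truncation argument familiar from small-gain theory. Under the same bounds, it also shows that a weaker sum-of-squares test suffices to enclose each state separately, though not the whole error sequence in Euclidean norm.

## 1 INTRODUCTION

A training trajectory is determined as soon as its checkpoint and update rule are fixed. A certificate has to locate that trajectory, but has no need to construct it.

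GreenCert (Anonymous, 2026) locates it by correcting a proposed path to first order and testing a quadratic inequality. The soundness of this test is the main theorem of that paper. The original proof introduces a nonlinear map on error sequences and shows that it preserves a ball. It then iterates the map, shows that the iterates settle one coordinate at a time, and identifies the resulting unique fixed point with the true error.

We estimate the true error directly. If its first $n$ entries obey the claimed bound, then every nonlinear term that can influence its first $n+1$ entries is already controlled. The test says exactly that those $n+1$ entries obey the bound again. Inductions of this kind are standard in feedback theory, and the closest one we know is due to Ho (2020). Our contribution is to show that such an induction replaces the entire fixed-point construction, including the equality case of the test, and yields a weaker test for individual states.

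Section 2 fixes the setting, Section 3 states the results, and Section 4 compares the arguments. Appendix A.1 contains the complete proof of the theorem and uses no result from the source paper.

## 2 VERIFICATION PROBLEM

Let $G:\mathbb R^d\to\mathbb R^d$ be differentiable, and let $x_{t+1}=G(x_t)$ in exact arithmetic. We are given a checkpoint $x_a$, a horizon $H\ge1$, and a *reference* $c_0,\dots,c_H$ with $c_0=x_a$. The quantity to be bounded is

$$h_j=x_{a+j}-c_j,\qquad 0\le j\le H.$$

We write $\|\cdot\|$ for the Euclidean norm of a vector or a sequence of vectors, and for the induced operator norm. State sequences are indexed by $1,\dots,H$, with a zero entry understood at time $0$. Input sequences are indexed by $0,\dots,H-1$. The *prefix* $v_{1:n}$ is $(v_1,\dots,v_n)$, and the empty prefix has norm zero.

## 3 PREFIX INDUCTION

**A one-dimensional example.** Take $G(x)=\varepsilon+x^2/2$ with $\varepsilon>0$, and let the checkpoint and reference be zero. The errors satisfy $h_{j+1}=\varepsilon+h_j^2/2$. Suppose $\|h_{1:n}\|\le E$ for some $n<H$. Each quadratic term produced so far is at most $(E/2)|h_j|$, so

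$$\|h_{1:n+1}\|\le\varepsilon\sqrt H+\tfrac12E\,\|h_{1:n}\|\le\varepsilon\sqrt H+\tfrac12E^2 .$$

If the right side is at most $E$, the bound passes from each prefix to the next and reaches the end of the window. The general proof is this calculation with a linear propagation operator inserted.

### 3.1 THE REFERENCE AND ITS RESPONSE

We keep the notation of the source. For $0\le j<H$, the defect, Jacobian and nonlinear remainder are

$$s_j=G(c_j)-c_{j+1},\qquad J_j=DG(c_j),\qquad N_j(v)=G(c_j+v)-G(c_j)-J_jv. \tag{1}$$

The Green operator $K_H$ is the linear map taking inputs $(u_0,\dots,u_{H-1})$ to the states $(z_1,\dots,z_H)$ given by

$$z_0=0,\qquad z_{j+1}=J_jz_j+u_j. \tag{2}$$

Thus $z_1,\dots,z_{n+1}$ depend only on $u_0,\dots,u_n$. The verifier computes an approximation $\widetilde z$ to the signed response $K_Hs$ and centers its enclosure at $c+\widetilde z$.

### 3.2 FINITE-WINDOW CLOSURE

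The theorem takes four bounds as input: Jacobian drift $M$, operator gain $\kappa$, response error $\alpha$, and propagated remainder $\beta$. These constants and the domain radius $\rho$ are nonnegative.

**Theorem 1** (Response-centered trajectory enclosure; Anonymous, 2026, Theorem 1)**.** *Given $\widetilde z_0=0,\widetilde z_1,\dots,\widetilde z_H$, write $p=\max_j\|\widetilde z_j\|$ and $q_j=N_j(\widetilde z_j)$. Assume*

$$\|DG(c_j+v)-J_j\|\le M\|v\|\qquad(1\le j<H,\ \|v\|\le\rho), \tag{3}$$

$$\|K_H\|\le\kappa,\qquad\|K_Hs-\widetilde z\|\le\alpha,\qquad\|K_Hq\|\le\beta. \tag{4}$$

*Let $E\ge0$ be such that*

$$p+E\le\rho,\qquad\alpha+\beta+\kappa MpE+\tfrac12\kappa ME^2\le E. \tag{5}$$

*Then $\|h-\widetilde z\|\le E$. In particular, $\|h_j\|\le p+E$ for $1\le j\le H$.*

Equality in (5), $E=0$ and $H=1$ are all allowed, and the proof in Appendix A.1 needs no separate case for any of them. As in the source, no drift bound is imposed at time $0$ or time $H$.

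### 3.3 STATEWISE GUARANTEES

GreenCert evaluates its output margins one state at a time. For that purpose a bound on each $h_j-\widetilde z_j$ is enough. The two contributions to the test can then be added in squares.

**Proposition 1** (Statewise enclosure)**.** *In the setting of Theorem 1, keep (3) and (4), and replace (5) by*

$$p+E\le\rho,\qquad(\alpha+\beta)^2+\big(\kappa MpE+\tfrac12\kappa ME^2\big)^2\le E^2. \tag{6}$$

*Then $\|h_j-\widetilde z_j\|\le E$ and $\|h_j\|\le p+E$ for $1\le j\le H$.*

Every radius that passes (5) passes (6). Suppose, for instance, that $p=0$, $\kappa M>0$ and $\rho\ge\sqrt2/(\kappa M)$. Then (5) has a solution exactly when $\kappa M(\alpha+\beta)\le\frac12$, while (6) has one exactly when $\kappa M(\alpha+\beta)\le1$. Appendix A.2 proves the proposition and shows that (6) does not imply the sequence bound $\|h-\widetilde z\|\le E$.

## 4 COMPARISON OF PROOFS

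Table 1 compares our argument with Appendix A.1 of the source. Both start from the same error identity and apply the derivative bound along a segment.

Table 1: The remaining steps in the two proofs of Theorem 1. Here $e$ denotes an error sequence measured from $\widetilde z$.

| Step | Original proof | This proof |
|---|---|---|
| Sequences estimated | Every point of a ball | The true error |
| Summing remainders over time | Two terms, using $(\sum_j\lVert e_j\rVert^4)^{1/2}\le\sum_j\lVert e_j\rVert^2$ | One common factor |
| Auxiliary map and invariant ball | Required | None |
| Sequence of iterates | Required | None |
| Statement proved by induction | Each iteration settles another coordinate | The claimed bound |
| Uniqueness and identification with the trajectory | Required | None |

The original proof is already short, but it has two parts: an estimate on a ball, and an argument that the trajectory belongs to that ball. Here the estimate is itself the induction step, so the second part disappears. Estimating the true error also lets us subtract the squared lengths of successive prefixes, which is what gives Proposition 1.

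## 5 RELATED WORK AND SCOPE

Validated numerics encloses solutions near an approximation, and feedback theory bounds signals in causal loops. Theorem 1 belongs to the first subject, while its proof here comes from the second.

The statement, the signed-response decomposition and the segment estimate are due to Anonymous (2026), whose proof is the only earlier one we know. For a variant of the test, Appendix E.3.1 of that paper uses the existence of a fixed point for a continuous self-map of a ball. This avoids the iterates, but relies on Brouwer's theorem and still needs the identification step. Fixed points also underlie radii-polynomial validation (Lessard & Reinhardt, 2014). They are natural for periodic orbits, whose existence is part of the claim (Alonso Mozo et al., 2025).

Bounding truncated signals is the classical method of small-gain theory (Zames, 1966). Assuming a bound in order to extend it in time is the bootstrap principle (Tao, 2006, Section 1.3). The closest antecedent is Ho (2020, Appendix II), who proves a local small-gain theorem in discrete time by induction on truncated norms. That result asks for a gain strictly below one and a resulting bound strictly inside the region where the gain holds. Once the gain of the remainder operator has been estimated on the ball of radius $E$, it applies when the second inequality in (5) is strict. Our induction carries $E$ itself and never divides by one minus the gain, so it covers equality as well. We do not invoke Ho's theorem, and we claim no novelty for the technique. We have not seen the test (6) elsewhere.

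Both results are conditional on (3) and (4). How GreenCert obtains those bounds, through randomized gain estimates, neural derivative envelopes and outward arithmetic, is outside this note. We have not evaluated whether (6) changes any of its experimental outcomes.

## 6 CONCLUSION

The GreenCert closure test is the condition under which an error bound extends from one prefix of the trajectory to the next. Reading it this way proves the full enclosure theorem in one induction. Under the same input bounds, the induction step also encloses individual states with a weaker test.

## AI USE STATEMENT

This note was written by an AI model, Claude. Its proofs have not been checked in a proof assistant.

## REPRODUCIBILITY STATEMENT

All proofs are in Appendix A and can be checked by hand. No claim depends on code or data.

## REFERENCES

Lucía Alonso Mozo, Olivier Hénot, and Phillipo Lappicy. A practical guide to rigorously locate periodic orbits in discrete dynamics. *arXiv preprint arXiv:2510.06373*, 2025.

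Anonymous. GreenCert: Signed-response verification of neural training trajectories. Submission to ICLR 2027, 2026.

Dimitar Ho. A system level approach to discrete-time nonlinear systems. *arXiv preprint arXiv:2004.08004*, 2020.

Jean-Philippe Lessard and Christian Reinhardt. Rigorous numerics for nonlinear differential equations using Chebyshev series. *SIAM Journal on Numerical Analysis*, 52(1):1–22, 2014.

Terence Tao. *Nonlinear Dispersive Equations: Local and Global Analysis*. CBMS Regional Conference Series in Mathematics 106. American Mathematical Society, 2006.

George Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Transactions on Automatic Control*, 11(2):228–238, 1966.

## A ENCLOSURE THEOREM AND STATEWISE GUARANTEES

### A.1 RESPONSE-CENTERED ENCLOSURE

*Proof of Theorem 1.* Put $e=h-\widetilde z$ and $r_j=N_j(h_j)-N_j(\widetilde z_j)$, so that $r_0=0$. By (1), $h_{j+1}=J_jh_j+s_j+q_j+r_j$. Since $h_0=0$, this gives

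$$e=(K_Hs-\widetilde z)+K_Hq+K_Hr. \tag{7}$$

We prove $\|e_{1:n}\|\le E$ by induction, starting from the empty prefix. Suppose it holds for some $n<H$. For $1\le j\le n$ and $0\le t\le1$, we have $\|\widetilde z_j+te_j\|\le p+tE\le\rho$. As $DN_j(v)=DG(c_j+v)-J_j$, the mean value inequality and (3) give

$$\|r_j\|\le\int_0^1M(p+tE)\,\|e_j\|\,dt=M\big(p+\tfrac12E\big)\|e_j\|. \tag{8}$$

The first $n+1$ entries of $K_Hr$ do not change if every $r_j$ with $j>n$ is replaced by zero. Hence (7), (4) and (8) yield

$$\|e_{1:n+1}\|\le\alpha+\beta+\kappa M\big(p+\tfrac12E\big)\|e_{1:n}\|, \tag{9}$$

which is at most $E$ by (5). Thus $\|e\|\le E$, and $\|h_j\|\le\|\widetilde z_j\|+\|e_j\|\le p+E$. □

**Regularity.** Step (8) needs only differentiability of $G$. For any unit vector $u$, the function $t\mapsto\langle u,N_j(\widetilde z_j+te_j)\rangle-M(pt+\frac12Et^2)\|e_j\|$ has nonpositive derivative on $[0,1]$. Comparing its endpoint values, with $u$ in the direction of $r_j$, gives (8).

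### A.2 STATEWISE ENCLOSURE

*Proof of Proposition 1.* Write $Y=\alpha+\beta$ and $\theta=\kappa M(p+\frac12E)$, so that (6) gives $Y^2+\theta^2E^2\le E^2$. Suppose inductively that $\|e_j\|\le E$ for all $j\le n$, where $0\le n<H$. The derivation of (9) used no other bound on $e$, so (9) still holds. Put $S=\|e_{1:n}\|$.

If $E=0$, then $Y=S=0$, and (9) gives $e_{n+1}=0$. If $E>0$, then (9) and Cauchy–Schwarz give

$$S^2+\|e_{n+1}\|^2\le(Y+\theta S)^2\le\Big(\frac{Y^2}{E^2}+\theta^2\Big)\big(E^2+S^2\big)\le E^2+S^2 .$$

In both cases $\|e_{n+1}\|\le E$, which completes the induction. The bound on $h_j$ follows from the triangle inequality. □

**The two tests differ.** In the example of Section 3, take $\varepsilon=\frac12$, $H=3$, $\widetilde z=0$ and any $\rho\ge1$. Then $J_j=0$ and $p=0$, and (3) and (4) hold with $\kappa=M=1$, $\alpha=\sqrt3/2$ and $\beta=0$. No radius passes (5), because $E-\frac12E^2\le\frac12<\alpha$. The radius $E=1$ passes (6). The true error is $h=(\frac12,\frac58,\frac{89}{128})$. Each entry is at most $1$, but $\|h\|>1$, so the conclusion of Proposition 1 cannot be strengthened to $\|h-\widetilde z\|\le E$.
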